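\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\MMM}{\mathfrak{M}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\UXP}{\mathbb{P}^{\mathrm{X}}}
\DeclareMathOperator{\UXE}{\mathbb{E}^{\mathrm{X}}}
\DeclareMathOperator{\URP}{\mathbb{P}^{\mathrm{R}}}
\DeclareMathOperator{\URE}{\mathbb{E}^{\mathrm{R}}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The gap between weighted exchangeability\\ and weighted randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
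\maketitle

\begin{abstract}
A known distribution shift is often modelled by making the observations independent reweightings of one unknown measure, although weighted conformal prediction needs only weighted exchangeability. This paper compares the two assumptions for strictly positive weights on a Borel space. For infinite sequences, an ergodic weighted exchangeable law is a product as soon as its first two observations are independent. We settle the implications left open by Barber, Cand\`es, Ramdas, and Tibshirani: the weighted law of large numbers is equivalent to the weighted zero-one law, but on a countably infinite space these laws do not imply de Finetti's theorem and do not follow from the known necessary condition. For the weights $\exp\langle\theta_i,z\rangle$ on $\R^d$, de Finetti's theorem holds if and only if the convex hull of finitely many $\theta_i$ contains infinitely many terms of the sequence. For sequences of length $N$, the upper probabilities under the two assumptions differ by a factor of at most $N^N/N!$, and on an uncountable space this constant is optimal for every choice of weights.
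\end{abstract}

\section{Introduction}

This paper is about two ways of modelling a known distribution shift. In both we are given strictly positive weight functions $\lambda_1,\lambda_2,\dots$ on a Borel observation space. The first assumption, which we call \emph{weighted randomness}, is that the observations are independent and the $i$th has distribution proportional to $\lambda_i\,\mathrm{d}Q$ for an unknown measure $Q$. The second, \emph{weighted exchangeability}, is that the joint distribution becomes symmetric after division by the weights. The second is weaker, and it is all that conformal prediction under covariate shift requires \cite{TBCR}. How much weaker is it?

Without weights the answer is known. Vovk \cite{Vovk} points out that de Finetti's theorem makes the two assumptions indistinguishable for infinite sequences, whereas for sequences of length $N$ the largest probability of an event can differ by the factor $N^N/N!$. He ends by suggesting the same comparison for weighted exchangeability.

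Here the infinite case is the harder one, since de Finetti's theorem is true for some weights and false for others. Barber, Cand\`es, Ramdas, and Tibshirani \cite{BCRT} determined when it is true on a finite observation space. In general they proved a chain of implications leading from de Finetti's theorem, through a zero-one law and a law of large numbers, to the divergence of certain series. They left open which of these implications can be reversed. Their sufficient condition for de Finetti's theorem requires infinitely many of the weights to have bounded ratios, and so it does not cover Gaussian shifts with distinct means.

Section~\ref{sec:dF} gives the definitions and states the answer to their question: the middle implication can always be reversed, and the other two fail to reverse on a countably infinite space.

Section~\ref{sec:infinite} is about infinite sequences. Its main tool, obtained in Sect.~\ref{subsec:two}, is that an ergodic weighted exchangeable law is a product whenever its first two observations are independent. The proof uses the Alexandrov--Fenchel inequality for permanents. In Sect.~\ref{subsec:LLN} we deduce the zero-one law from the law of large numbers. In Sect.~\ref{subsec:unbounded} we prove a de Finetti theorem that allows unbounded ratios of weights, and we show that its condition is also necessary for exponential weights on $\R^d$. Section~\ref{subsec:gap} gives weights that obey the zero-one law, and yet an event that is certain under one assumption is impossible under the other.

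In Sect.~\ref{sec:finite} we turn to sequences of length $N$. Weights never widen the gap $N^N/N!$, and on an uncountable space they never narrow it. This part is a short deduction from van der Waerden's permanent inequality. Section~\ref{sec:conclusion} concludes, and the appendix contains the longer of our two examples.

\section{De Finetti's theorem with weights}
\label{sec:dF}

Let $\Z$ be a Borel space, i.e., a measurable space isomorphic to a Borel subset of $\R$, and let $\lambda_1,\lambda_2,\ldots:\Z\to(0,\infty)$ be measurable. The observations $Z_1,Z_2,\dots$ are the coordinates on $\Z^\infty$. We write $Q(f)$ for $\int f\,\mathrm{d}Q$.

Let $\MMM$ be the set of measures $Q$ on $\Z$ with $0<Q(\lambda_i)<\infty$ for all $i$. For $Q\in\MMM$ set
\[
  Q_i:=\frac{\lambda_iQ}{Q(\lambda_i)},
  \qquad
  Q\circ\lambda:=Q_1\times Q_2\times\cdots.
\]
We call $Q\circ\lambda$ a \emph{weighted product}.

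For a probability measure $R$ on $\Z^\infty$, let $\nu_n$ be the law of $(Z_1,\dots,Z_n)$ divided by $\lambda_1(z_1)\cdots\lambda_n(z_n)$. We say that $R$ is \emph{$\lambda$-exchangeable} if each $\nu_n$ is invariant under permutations of its coordinates. Equivalently, for each permutation $\pi$ that moves finitely many indices and each measurable $F$ that is nonnegative or bounded,
\begin{equation}\label{eq:swap}
  \E F(Z)=\E\bigl(F(Z^\pi)\rho_\pi(Z)\bigr),
  \qquad
  \rho_\pi(z):=\prod_i\frac{\lambda_i(z_{\pi(i)})}{\lambda_i(z_i)},
\end{equation}
where $z^\pi:=(z_{\pi(1)},z_{\pi(2)},\dots)$. Every weighted product is $\lambda$-exchangeable. As in \cite{Vovk}, the two assumptions will be compared through the upper probabilities
\[
  \UXP(A):=\sup_R R(A),
  \qquad
  \URP(A):=\sup_{Q\in\MMM}(Q\circ\lambda)(A),
\]
$R$ ranging over the $\lambda$-exchangeable measures.

An event is \emph{symmetric} if it is invariant under all finite permutations, and $\SSS$ is the $\sigma$-algebra of such events. For a bounded measurable $F$ set
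\begin{equation}\label{eq:average}
  F_N(z):=\frac{\sum_{\pi}F(z^\pi)\rho_\pi(z)}{\sum_{\pi}\rho_\pi(z)},
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\dots,N\}$. Under every $\lambda$-exchangeable $R$, \eqref{eq:swap} shows that $F_N$ is the conditional expectation of $F$ given the events invariant under these permutations. By reverse martingale convergence, $F_N\to\E(F\mid\SSS)$ almost surely.

A $\lambda$-exchangeable measure is \emph{ergodic} if it gives each symmetric event probability $0$ or $1$. We will use the ergodic decomposition theorem \cite{Dynkin,GS}: the regular conditional distributions of a $\lambda$-exchangeable measure given $\SSS$ are almost surely $\lambda$-exchangeable and ergodic. We call them its \emph{components}.

The following four properties of the weights were studied in \cite{BCRT}.
\begin{description}
\item[(dF)]
  Every $\lambda$-exchangeable measure is a mixture of weighted products.
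\item[(01)]
  Every weighted product is ergodic.
\item[(LLN)]
  Under every weighted product $Q\circ\lambda$, for every $i$ and every measurable $B\subseteq\Z$, the averages \eqref{eq:average} of $F:=1_{\{Z_i\in B\}}$ converge to $Q_i(B)$ almost surely. In other words, each $Z_i$ is independent of $\SSS$.
\item[(S)]
  For every $Q\in\MMM$ and every measurable $B$ with $Q(B)>0$ and $Q(\Z\setminus B)>0$,
  \[
    \sum_i\min\bigl(Q_i(B),Q_i(\Z\setminus B)\bigr)=\infty.
  \]
\end{description}
It is proved in \cite{BCRT} that
\begin{equation}\label{eq:chain}
  \text{(dF)}\Longrightarrow\text{(01)}\Longrightarrow\text{(LLN)}\Longrightarrow\text{(S)},
\end{equation}
that all four are equivalent when $\Z$ is finite, and that (dF) holds if, for some positive measurable function $\lambda_*$,
\begin{equation}\label{eq:old}
  \sum_i\frac{\inf_z\lambda_i(z)/\lambda_*(z)}{\sup_z\lambda_i(z)/\lambda_*(z)}=\infty.
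\end{equation}
The series in (S) go back to Aldous and Pitman \cite{AP}, who studied the zero-one law for a single product measure. The binary case is treated in \cite{Lauritzen}. A well-studied family for which (dF) fails is $q$-exchangeability \cite{GO}, but there (S) fails too.

\begin{theorem}\label{thm:main}
  For all positive measurable weights on a Borel space, \textup{(LLN)} is equivalent to \textup{(01)}. On a countably infinite space there are weights satisfying \textup{(01)} but not \textup{(dF)}, and weights satisfying \textup{(S)} but not \textup{(LLN)}.
\end{theorem}

This follows from \eqref{eq:chain} and Propositions~\ref{prop:LLN}, \ref{prop:gap}, and~\ref{prop:series} below. Let us first check that (dF) is exactly what is needed for the two assumptions to have the same critical regions.

\begin{lemma}\label{lem:equivalent}
  The following are equivalent: \textup{(dF)}; $\UXP=\URP$; every ergodic $\lambda$-exchangeable measure is a weighted product.
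\end{lemma}

\begin{proof}
  We always have $\URP\le\UXP$, and (dF) gives the opposite inequality by integration.

  Suppose $\UXP=\URP$ and let $R$ be ergodic. Let $A$ be the event that $F_N\to R(F)$ for all indicator functions $F$ of a countable algebra generating the $\sigma$-algebra of $\Z^\infty$. Then $A$ is symmetric and $R(A)=1$. Since $F_N$ does not depend on the measure, every $\lambda$-exchangeable $R'$ satisfies $R'(\,\cdot\cap A)=R'(A)R$. There are weighted products giving $A$ probability arbitrarily close to $1$, and they converge to $R$ in total variation. So the observations are independent under $R$. By the symmetry of the $\nu_n$, their laws divided by the respective weights are proportional, and $R$ is a weighted product.

  The third statement implies (dF) by the ergodic decomposition, since the measure $Q$ of a component can be recovered measurably as its $\nu_1$.
\end{proof}

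\section{Infinite sequences of observations}
\label{sec:infinite}

\subsection{Two observations are enough}
\label{subsec:two}

\begin{theorem}\label{thm:two}
  If $Z_1$ and $Z_2$ are independent under an ergodic $\lambda$-exchangeable measure $R$, then $R$ is a weighted product.
\end{theorem}

Fix an ergodic $R$, set $Q:=\nu_1$, and regard $\nu_n$ as the symmetric multilinear form
\[
  \nu_n(f_1,\dots,f_n):=\E\prod_{i=1}^n\frac{f_i(Z_i)}{\lambda_i(Z_i)}.
\]
It is finite on the space $V_n$ of measurable functions bounded in absolute value by a multiple of $\ell_n:=\min(\lambda_1,\dots,\lambda_n)$. By definition,
\begin{equation}\label{eq:consistent}
  \nu_n(f_1,\dots,f_{n-1},\lambda_n)=\nu_{n-1}(f_1,\dots,f_{n-1}).
\end{equation}
For $f_1,\dots,f_n\in V_n$, ergodicity and \eqref{eq:average} give, almost surely,
\begin{equation}\label{eq:limit}
  \nu_n(f_1,\dots,f_n)
  =
  \lim_{N\to\infty}
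  \frac{\per(f_1,\dots,f_n,\lambda_{n+1},\dots,\lambda_N)}{\per(\lambda_1,\dots,\lambda_N)}.
\end{equation}
Here $\per$ is the permanent, and each function stands for the row of its values at $Z_1,\dots,Z_N$.

The Alexandrov--Fenchel inequality for permanents \cite{Egorychev,vanLint} says that
\[
  \per(h,u,M)^2\ge\per(h,h,M)\per(u,u,M)
\]
for any real row $h$, nonnegative row $u$, and nonnegative $(N-2)\times N$ matrix $M$. By \eqref{eq:limit} it passes to the limit:
\begin{equation}\label{eq:AF}
  \nu_n(h,u,c)^2\ge\nu_n(h,h,c)\,\nu_n(u,u,c)
\end{equation}
for $h\in V_n$, nonnegative $u\in V_n$, and any list $c=(c_3,\dots,c_n)$ of nonnegative functions in $V_n$. The list is empty when $n=2$.

\begin{lemma}\label{lem:step}
  Let $R$ be ergodic and $n\ge2$, and suppose that $\nu_{n-1}$ is a multiple of $Q^{n-1}$. Then
  \begin{equation}\label{eq:negative}
    \nu_n(h,h,c)\le0
  \end{equation}
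  for all $h\in V_n$ with $Q(h)=0$ and all lists $c$ of nonnegative functions in $V_n$. If \eqref{eq:negative} is always an equality, $\nu_n$ is a multiple of $Q^n$.
\end{lemma}

\begin{proof}
  For $t\ge1$ set $u_t:=\min(\lambda_n,t\ell_n)\in V_n$. By symmetry, dominated convergence, and \eqref{eq:consistent},
  \begin{equation}\label{eq:zero}
    \nu_n(h,u_t,c)\to\nu_{n-1}(h,c)=0
    \qquad(t\to\infty).
  \end{equation}
  If the functions in $c$ are strictly positive, $\nu_n(u_t,u_t,c)$ is positive and increasing in $t$, and so \eqref{eq:AF} gives \eqref{eq:negative}. For nonnegative $c$, add a small multiple of $\ell_n$ to each function and pass to the limit.

  Now suppose that equality always holds. By linearity in $c$ and polarization in $h$, the form $\nu_n$ vanishes on $V_n$ whenever two of its arguments have $Q$-integral zero. Set $p:=\ell_n/Q(\ell_n)$. The function $u_t-Q(u_t)p$ has $Q$-integral zero, and so
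  \[
    \nu_n(h,u_t,p,\dots,p)=Q(u_t)\,\nu_n(h,p,\dots,p).
  \]
  The left-hand side tends to $0$ by \eqref{eq:zero}, while $Q(u_t)$ is positive and increasing. Hence $\nu_n(h,p,\dots,p)=0$. Writing each $f_i\in V_n$ as $Q(f_i)p$ plus a function with $Q$-integral zero and expanding, we obtain
  \[
    \nu_n(f_1,\dots,f_n)=\nu_n(p,\dots,p)\prod_{i=1}^nQ(f_i).
  \]
  Since $\ell_n$ is strictly positive, this determines the measure $\nu_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
  Independence makes $\nu_2$ the product of $Q$ and another measure, and symmetry makes that measure a multiple of $Q$.

  Let $n\ge3$ and suppose that $\nu_{n-1}$ is a multiple of $Q^{n-1}$. Take $h$ and $c=(c',c_n)$ as in Lemma~\ref{lem:step}, and choose $K$ with $c_n\le K\ell_n$. The function $Ku_t-c_n$ is nonnegative, and so \eqref{eq:negative} and \eqref{eq:consistent} give
  \[
    0\ge\nu_n(h,h,c',Ku_t-c_n)
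    \to
    K\nu_{n-1}(h,h,c')-\nu_n(h,h,c)
    =
    -\nu_n(h,h,c).
  \]
  Thus \eqref{eq:negative} is an equality, and $\nu_n$ is a multiple of $Q^n$.

  By induction, the law of $(Z_1,\dots,Z_n)$ is a multiple of $\lambda_1Q\times\dots\times\lambda_nQ$ for every $n$. Its total mass is $1$, and so $Q\in\MMM$ and $R=Q\circ\lambda$.
\end{proof}

The induction step borrows a familiar idea from the study of equality in the Alexandrov--Fenchel inequality (see, e.g., \cite{SvH}): equality for one strictly positive choice of the remaining arguments spreads to other choices.

\subsection{The law of large numbers}
\label{subsec:LLN}

The implication from (LLN) to (01) holds for each $Q$ separately, and it needs the law of large numbers only for the first observation.

\begin{proposition}\label{prop:LLN}
  Let $Q\in\MMM$. If $Z_1$ is independent of $\SSS$ under $Q\circ\lambda$, then $Q\circ\lambda$ is ergodic.
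\end{proposition}

\begin{proof}
  Normalize $Q$ so that $Q(\lambda_1)=1$. Let $R^\omega$ be the components of $Q\circ\lambda$ and $\nu_n^\omega$ their forms. By assumption, $\nu_1^\omega=Q$ almost surely. For a bounded measurable $g$ set
  \[
    h_g:=\left(g-\frac{Q(g\ell_2)}{Q(\ell_2)}\right)\ell_2.
  \]
  These are precisely the functions in $V_2$ with $Q$-integral zero. Lemma~\ref{lem:step} with $n=2$ gives $\nu_2^\omega(h_g,h_g)\le0$. The mean of this quantity over $\omega$ is $Q(h_g)^2/Q(\lambda_2)=0$, and so it vanishes almost surely.

  Outside one null set this holds for all indicator functions $g$ of a countable generating algebra. The $g$ on which a semidefinite quadratic form vanishes make up a linear space, and here that space is closed under bounded pointwise convergence. By the monotone class theorem it contains all bounded measurable $g$.

  Lemma~\ref{lem:step} now shows that $\nu_2^\omega$ is a multiple of $Q^2$. By Theorem~\ref{thm:two}, $R^\omega$ is a weighted product, and since $\nu_1^\omega=Q$, it equals $Q\circ\lambda$.
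\end{proof}

\subsection{Weights with unbounded ratios}
\label{subsec:unbounded}

Condition \eqref{eq:old} bounds the weights from above and from below by the same function. We will see that the two bounds can be separated. The lower one may be local, provided that the upper one is built from finitely many of the weights themselves.

Set $\Lambda_m:=\lambda_1+\dots+\lambda_m$. Let $P$ be a probability measure on $\Z$, and let $\varphi:\Z\to[0,\infty)$ be measurable with $P(\varphi>0)>0$. We say that $\varphi$ is \emph{persistent} for $P$ if, for some $m$,
\begin{equation}\label{eq:persistent}
  \sum_j\frac{\epsilon_j}{C_j}=\infty,
  \quad\text{where}\quad
  \epsilon_j:=\essinf_{\{\varphi>0\}}\frac{\lambda_j}{\varphi},
  \quad
  C_j:=\esssup_{\Z}\frac{\lambda_j}{\Lambda_m}.
\end{equation}
The essential bounds are taken with respect to $P$, and the terms with $C_j=\infty$ are zero.

\begin{theorem}\label{thm:sufficient}
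  Suppose that, for every probability measure $P$ on $\Z$ and every measurable $B$ with $0<P(B)<1$, there is a function $\varphi$ persistent for $P$ such that both $B$ and its complement meet $\{\varphi>0\}$ in sets of positive $P$-probability. Then \textup{(dF)} holds.
\end{theorem}

\begin{proof}
  Let $R$ be ergodic and let $P$ be the law of $Z_1$. By \eqref{eq:swap}, the law of every $Z_j$ has the same null sets as $P$. Fix a bounded measurable $g$ and set $\gamma(z):=\E(g(Z_2)\mid Z_1=z)$. We will show that $\gamma$ is $P$-almost everywhere constant on $\{\varphi>0\}$ for every persistent $\varphi$.

  This suffices. Indeed, applying the assumption to the sets $B:=\{\gamma>s\}$ then shows that $\gamma$ is almost everywhere constant on $\Z$. So $Z_1$ and $Z_2$ are independent, and we can apply Theorem~\ref{thm:two} and Lemma~\ref{lem:equivalent}.

  Let $m$, $\epsilon_j$, and $C_j$ be as in \eqref{eq:persistent}. Keeping these numbers, replace $\varphi$ by $\min(\varphi,\lambda_1)$ and set it to zero on a suitable null set. Then $\varphi\le\lambda_1$, and the functions $a_j:=\epsilon_j\varphi/\lambda_j$ take values in $[0,1]$.

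  First we check that $T:=\sum_ja_j(Z_j)$ is infinite almost surely. The event $\{T<\infty\}$ is symmetric, so suppose that it has probability $1$. Let $k\le m<j$. Swapping $Z_k$ and $Z_j$ changes $T$ by at most $2$, and so \eqref{eq:swap} gives, for $t>2$,
  \[
    \E\bigl(1_{\{T\le t\}}a_j(Z_j)\bigr)
    \ge
    \E\left(
      1_{\{T\le t-2\}}
      \frac{\varphi(Z_k)}{\lambda_k(Z_k)}\,
      \epsilon_j\frac{\lambda_k(Z_j)}{\lambda_j(Z_j)}
    \right).
  \]
  The sum of the left-hand sides over $j$ is at most $t$. Therefore, the series
  \[
    \sum_{j>m}\epsilon_j\frac{\lambda_k(Z_j)}{\lambda_j(Z_j)}
  \]
  converges almost surely on the event $\{\varphi(Z_k)>0\}$, which has positive probability. Convergence of this series is a symmetric event, and so it converges almost surely. Adding over $k\le m$ and using $\Lambda_m(Z_j)/\lambda_j(Z_j)\ge1/C_j$, we contradict \eqref{eq:persistent}.

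  Now fix a measurable $f$ with $|f|\le\varphi$, and set
  \[
    b_j:=\epsilon_j\frac{f}{\lambda_j},
    \qquad
    S_N:=1+\sum_{j=3}^Na_j(Z_j),
    \qquad
    q_N:=\frac1{S_N}\sum_{j=3}^Nb_j(Z_j).
  \]
  Then $|b_j|\le a_j$, $|q_N|\le1$, and $S_N\to\infty$ almost surely. For $3\le j\le N$ let $S_N^{(j)}$ be the value of $S_N$ after swapping $Z_1$ and $Z_j$. By \eqref{eq:swap},
  \[
    \E\left(g(Z_2)\frac{f(Z_1)}{\lambda_1(Z_1)}\frac{a_j(Z_j)}{S_N}\right)
    =
    \E\left(g(Z_2)\frac{\varphi(Z_1)}{\lambda_1(Z_1)}\frac{b_j(Z_j)}{S_N^{(j)}}\right).
  \]
  Since $|S_N^{(j)}-S_N|\le1$ and $S_N^{(j)}\ge1$, the sum of $b_j(Z_j)/S_N^{(j)}$ over $j$ differs from $q_N$ by at most $1/\max(1,S_N-1)$. Summing over $j$ and using dominated convergence, we get
  \begin{equation}\label{eq:transport}
    \E\left(g(Z_2)\frac{f(Z_1)}{\lambda_1(Z_1)}\right)
    =
    \lim_{N\to\infty}
    \E\left(g(Z_2)\frac{\varphi(Z_1)}{\lambda_1(Z_1)}\,q_N\right).
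  \end{equation}

  Let $q$ be the weak$^*$ limit in $L^\infty(R)$ of a subsequence of $q_N$. A fixed finite permutation $\pi$ changes the numerator and denominator of $q_N$ by bounded amounts, so that $q_N(Z^\pi)-q_N(Z)\to0$ almost surely. By \eqref{eq:swap}, composition with $\pi$ is weak$^*$ continuous, and hence $q(Z^\pi)=q(Z)$ almost surely. There are countably many $\pi$, so by ergodicity $q$ is a constant.

  This constant does not depend on $g$. Applying \eqref{eq:transport} to $g$ and to the function $1$, we obtain
  \[
    P(\gamma f/\lambda_1)=q\,P(\gamma\varphi/\lambda_1),
    \qquad
    P(f/\lambda_1)=q\,P(\varphi/\lambda_1).
  \]
  So $P((\gamma-\gamma_0)f/\lambda_1)=0$, where $\gamma_0:=P(\gamma\varphi/\lambda_1)/P(\varphi/\lambda_1)$. As this holds whenever $|f|\le\varphi$, we have $\gamma=\gamma_0$ almost everywhere on $\{\varphi>0\}$.
\end{proof}

\begin{remark}
  Theorem~\ref{thm:sufficient} contains both versions of de Finetti's theorem proved in \cite{BCRT}. Under \eqref{eq:old}, take $\varphi:=\lambda_*$ and let $m$ be the index of any non-zero term. If $\Z$ is finite and (S) holds, apply (S) to the counting measure on the support $\Z_0$ of $P$. It gives points $y\in\Z_0\cap B$ and $y'\in\Z_0\setminus B$ with
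  \[
    \sum_j\frac{\min(\lambda_j(y),\lambda_j(y'))}{\max_{z\in\Z_0}\lambda_j(z)}=\infty,
  \]
  and we can take $\varphi:=1_{\{y,y'\}}$ and $m:=1$.
\end{remark}

Some upper bound by finitely many of the weights is unavoidable.

\begin{proposition}\label{prop:necessary}
  If \textup{(S)} holds, there is $m$ such that $\lambda_j/\Lambda_m$ is bounded for infinitely many $j$.
\end{proposition}

\begin{proof}
  Suppose there is no such $m$. For all large $j$ there is a largest $m(j)<j$ for which $\lambda_j/\Lambda_{m(j)}$ is unbounded, and $m(j)\to\infty$. Fix $y\in\Z$. For these $j$ choose points $x_j$ with $\lambda_j(x_j)\ge4^j\lambda_j(y)\Lambda_{m(j)}(x_j)$, and set
  \[
    Q:=\delta_y+\sum_j\frac{2^{-j}}{\Lambda_{m(j)}(x_j)}\,\delta_{x_j}.
  \]
  Each $\lambda_k$ is at most $\Lambda_{m(j)}$ for all but finitely many $j$, and so $Q\in\MMM$. For large $j$ we have $Q(\lambda_j)\ge2^j\lambda_j(y)$, whence $Q_j(\{y\})\le2^{-j}Q(\{y\})$. In particular, $Q$ is not concentrated at $y$, and (S) fails for $B:=\{y\}$.
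\end{proof}

For exponential weights the necessary and the sufficient conditions meet. These weights include shifts of a Gaussian mean: if $Q$ is standard Gaussian, $Q_i$ below is Gaussian with mean $\theta_i$.

\begin{theorem}\label{thm:tilts}
  Let $\Z=\R^d$ and $\lambda_i(z)=\exp\langle\theta_i,z\rangle$, where $\theta_i\in\R^d$. Each of \textup{(dF)}, \textup{(01)}, \textup{(LLN)}, and \textup{(S)} is equivalent to the following condition: for some $m$, there are infinitely many $j$ such that $\theta_j$ lies in the convex hull of $\theta_1,\dots,\theta_m$.
\end{theorem}

\begin{proof}
  If $\theta_j$ lies in this convex hull, then $\ell_m\le\lambda_j\le\Lambda_m$. So under the condition the strictly positive function $\ell_m$ is persistent for every $P$, and Theorem~\ref{thm:sufficient} gives (dF).

  If $\theta_j$ lies outside the convex hull, there is $v$ with $\langle\theta_j,v\rangle>\max_{k\le m}\langle\theta_k,v\rangle$, and $\lambda_j/\Lambda_m$ is unbounded along the ray through $v$. By Proposition~\ref{prop:necessary}, (S) implies the condition. It remains to use \eqref{eq:chain}.
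\end{proof}

For example, in dimension one de Finetti's theorem fails for the shifts $1,\frac12,\frac13,\dots$ and holds for the shifts $0,1,\frac12,\frac13,\dots$. Thus one extra observation can restore the theorem. This cannot happen on a finite space, where (S) does not depend on any finite set of weights. For comparison, exponential weights on $\R^d$ satisfy \eqref{eq:old} only when one value of $\theta_i$ is repeated infinitely often.

\subsection{A gap that survives at infinity}
\label{subsec:gap}

The extreme event in \cite{Vovk} says that $N$ observations from an $N$-element set are all different. With weights, the same event can separate the two assumptions completely on infinite sequences, even when the zero-one law holds.

\begin{proposition}\label{prop:gap}
  Let $\Z=\{1,2,\dots\}$, and let $\lambda_i(z):=i^2$ for $z=i$ and $\lambda_i(z):=1$ otherwise. Then \textup{(01)} holds, but the event $A$ that all observations are different satisfies
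  \[
    \URP(A)=0,
    \qquad
    \UXP(A)=1.
  \]
\end{proposition}

\begin{proof}
  Consider the sequences $z$ obtained from $(1,2,\dots)$ by finite permutations, and give $z$ the mass
  \[
    \prod_i\frac{\lambda_i(z_i)}{i^2}=\prod_{i:\,z_i\ne i}i^{-2}.
  \]
  Euler's product for $\sinh$ shows that the $k$th elementary symmetric function of the numbers $i^{-2}$ is $\pi^{2k}/(2k+1)!$. So the total mass is at most $\sum_kk!\,\pi^{2k}/(2k+1)!<\infty$. After normalization we get a probability measure that satisfies \eqref{eq:swap} and is concentrated on $A$.

  Now let $Q\in\MMM$. Since $\lambda_1=1$, we may assume that $Q$ is a probability measure, with masses $q_i$. We have $Q_i\ge\eta_iQ$, where
  \[
    \eta_i:=\frac1{Q(\lambda_i)}\ge\frac1{1+i^2q_i}.
  \]
  By the Cauchy--Schwarz inequality,
  \[
    \biggl(\sum_{i\le N}\frac1i\biggr)^2
    \le
    \sum_{i\le N}\eta_i\sum_{i\le N}\frac{1+i^2q_i}{i^2}
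    \le
    \Bigl(\frac{\pi^2}6+1\Bigr)\sum_{i\le N}\eta_i,
  \]
  and so $\sum_i\eta_i=\infty$. By the Borel--Cantelli lemma, every point of positive $Q$-mass occurs infinitely often. Hence $(Q\circ\lambda)(A)=0$.

  To prove (01), fix $n$ and a symmetric event $E$. Generate each $Z_i$ with $i>n$ by tossing a coin that shows heads with probability $\eta_i$, drawing from $Q$ on heads and from $(Q_i-\eta_iQ)/(1-\eta_i)$ on tails. Almost surely there are infinitely many heads. Condition on the coins and on the draws made on tails. The remaining observations, including $Z_1,\dots,Z_n$, then have a law that is absolutely continuous with respect to $Q^\infty$, and $E$ is symmetric in them. By the Hewitt--Savage law \cite{HS}, the conditional probability of $E$ is $0$ or $1$.

  Thus $1_E$ is almost surely a function of the coins and of the draws on tails, and so $E$ is independent of $Z_1,\dots,Z_n$. This holds for all $n$, and so $E$ has probability $0$ or $1$.
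\end{proof}

The example turns on the difference between $\sum i^{-2}$ and $\sum i^{-1}$. A random permutation can keep almost all observations in place because the first series converges. A weighted product has to share one finite measure $Q$ among all the values, and it fails because the second series diverges.

\section{Finite sequences of observations}
\label{sec:finite}

Now fix $N$ and use only the weights $\lambda_1,\dots,\lambda_N$, with $\Z^N$ in place of $\Z^\infty$ in all definitions. Let $\UXE(F)$ and $\URE(F)$ be the suprema of the expectation of $F$ over the $\lambda$-exchangeable measures and over the weighted products. We are interested in the smallest constant $C(\lambda)$ such that
\[
  \UXE(F)\le C(\lambda)\URE(F)
\]
for all measurable $F:\Z^N\to[0,\infty]$. This is a different question from approximating a short prefix of a longer weighted exchangeable sequence, which is studied in \cite{Tang}.

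For $z\in\Z^N$, let $O(z)$ be the set of its permutations, and let $n_1,\dots,n_k$ be the multiplicities of its distinct values $x_1,\dots,x_k$. By Sinkhorn's theorem \cite{Sinkhorn}, there is a unique doubly stochastic matrix $D(z)$ with entries of the form $D_{ij}=\alpha_i\lambda_i(z_j)\beta_j$, where $\alpha_i,\beta_j>0$.

\begin{theorem}\label{thm:finite}
  We have $C(\lambda)=\sup_z1/\URP(O(z))$, and
  \begin{equation}\label{eq:orbit}
    \URP(O(z))=\per D(z)\prod_{s=1}^k\frac{n_s^{n_s}}{n_s!}.
  \end{equation}
  The constant $C(\lambda)$ never exceeds its value for constant weights on the same space, and in particular $C(\lambda)\le N^N/N!$. If $\Z$ is uncountable, $C(\lambda)=N^N/N!$ for all weights.
\end{theorem}

\begin{proof}
  By \eqref{eq:average}, every $\lambda$-exchangeable measure is a mixture of measures $R_z$, where $R_z$ is the unique $\lambda$-exchangeable probability measure on $O(z)$. A weighted product conditioned on $O(z)$ is $R_z$. Hence $\UXE(F)=\sup_zR_z(F)$ and $\URE(F)\ge\URP(O(z))R_z(F)$. Together with the choices $F:=1_{O(z)}$, this gives the formula for $C(\lambda)$.

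  In maximizing $(Q\circ\lambda)(O(z))$ we may assume that $Q$ is concentrated on $x_1,\dots,x_k$, with masses $\e^{t_1},\dots,\e^{t_k}$. Up to an additive constant, the logarithm of this probability is
  \[
    \sum_sn_st_s-\sum_i\ln\sum_s\lambda_i(x_s)\e^{t_s}.
  \]
  This function is concave, and it is stationary when $\sum_iQ_i(\{x_s\})=n_s$ for all $s$.

  Take $Q:=\sum_j\beta_j\delta_{z_j}$. Equal observations have equal $\beta_j$, since the columns of $D(z)$ sum to $1$. So $Q_i(\{x_s\})=n_sD_{ij}$ for any $j$ with $z_j=x_s$, and the stationarity condition holds. Each element of $O(z)$ arises from $\prod_sn_s!$ permutations, which gives \eqref{eq:orbit}.

  Van der Waerden's inequality, proved by Egorychev \cite{Egorychev} and Falikman \cite{Falikman}, says that a doubly stochastic $N\times N$ matrix has permanent at least $N!/N^N$. Equality holds for the matrix with all entries $1/N$, which is $D(z)$ for constant weights. This and $n^n/n!\ge1$ give the upper bounds on $C(\lambda)$.

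  Finally, let $\Z$ be uncountable and $\eta>0$. Some cube of side $\eta$ in $\R^N$ has an uncountable preimage under $x\mapsto(\ln\lambda_1(x),\dots,\ln\lambda_N(x))$. Let $z$ consist of $N$ different points of this preimage. A probability measure $Q$ on these points satisfies $Q_i\le\e^\eta Q$ for all $i$, and so $\URP(O(z))\le\e^{N\eta}N!/N^N$. It remains to let $\eta\to0$.
\end{proof}

For a finite $\Z$, the constant for constant weights is computed in \cite[Sect.~4.2]{Vovk}, so the bounds given there hold under every known shift with positive weights. Matrix scaling was combined with van der Waerden's inequality in the same way in \cite{LSW}, in order to approximate permanents.

\begin{remark}
  Every positive doubly stochastic matrix occurs as $D(z)$ for suitable weights on $\{1,\dots,N\}$. Therefore, the statement that $\UXP\le(N^N/N!)\URP$ for all weights is equivalent to van der Waerden's inequality.
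\end{remark}

\section{Conclusion}
\label{sec:conclusion}

On an uncountable observation space, the weights have no effect on the worst-case gap for sequences of a given length. For infinite sequences they decide whether there is a gap at all, and the zero-one law and the law of large numbers do not tell us which case we are in.

For arbitrary weights, Theorem~\ref{thm:two} reduces de Finetti's theorem to the independence of two observations under every ergodic law. This is not yet a condition that can be read off the weights. The explicit condition of Theorem~\ref{thm:sufficient} is necessary as well as sufficient for finite spaces and for exponential weights on $\R^d$, but we have not found an explicit necessary and sufficient condition in general. Theorem~\ref{thm:main} shows that (S) is not such a condition.

\appendix
\section{The series condition does not imply the law of large numbers}

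Condition (S) concerns all $Q\in\MMM$ at once. So besides a weighted product that is not ergodic, we need weights that prevent every other $Q$ from making one of the series converge.

\begin{proposition}\label{prop:series}
  On a countably infinite space there are weights that satisfy \textup{(S)} but neither \textup{(01)} nor \textup{(LLN)}.
\end{proposition}

\begin{proof}
  The space $\Z$ will be the vertex set of a graph, with vertices numbered $0,1,2,\dots$ in the order of their creation. List all pairs of distinct nonnegative integers, and start from the vertices $0$ and $1$ and no edges.

  At step $k=1,2,\dots$, let $2^s$ be the largest power of $2$ dividing $k$. Take the $(s+1)$th pair in the list if both of its vertices already exist, and the pair $\{0,1\}$ otherwise. Join the two vertices by a path with $L_k:=2+\lceil2\log_2k\rceil$ edges whose interior vertices are new, and call it \emph{path $k$}. For every pair of vertices, $\sum1/k=\infty$ over the paths $k$ joining that pair.

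  Set $w_k:=k^{-3/2}$. Let $w(v):=w_k$ for the vertices created at step $k$, and $w(0):=w(1):=1$. Then $\sum_kL_kw_k<\infty$, and $W:=\sum_vw(v)$ satisfies $2\le W<\infty$.

  The first weight function is the constant $1$. The others, listed in any order, are one for each vertex $v$ and one for each edge $e=\{u,v\}$ of each path $k$:
  \[
    \lambda_v:=1+\frac{1_{\{v\}}}{w(v)^2},
    \qquad
    \lambda_e:=1+\frac1{w_k}\left(\frac{1_{\{u\}}}{w(u)}+\frac{1_{\{v\}}}{w(v)}\right).
  \]
  We write $Z_v$, $Z_e$, $Q_v$, and $Q_e$ for the corresponding observations and distributions, and keep $Z_1$ for the first observation.

  \emph{The zero-one law fails.}
  Let $Q$ have masses $w(v)$. Then $Z_v\ne v$ has probability at most $Ww(v)$. For an edge $e$ of path $k$, the event $Z_e\notin e$ has probability at most $Ww_k$, and each endpoint $u$ of $e$ has probability
  \[
    \frac{w(u)+1/w_k}{W+2/w_k}\le\frac12.
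  \]
  Call a path \emph{directed} if, for one of the two directions along it, every $Z_e$ is the forward endpoint of its edge. Path $k$ is directed with probability at most $2^{1-L_k}$.

  For $y\in\{0,1\}$ let $B_y$ be the event that $Z_1=y$, that $Z_v=v$ for all $v$, that $Z_e\in e$ for all $e$, and that no path is directed. It is the intersection of independent events, one for $Z_1$, one for each vertex, and one for each path. They have positive probabilities, and the probabilities of their complements are summable. So both $B_0$ and $B_1$ have positive probability.

  Suppose that some $z\in B_0$ is a finite permutation of some $z'\in B_1$. The two sequences differ in finitely many positions, and in these positions each value occurs equally often in $z$ and in $z'$. They differ in the first position and agree in all vertex positions, so they must differ on some edge. Let $k$ be the last path containing such an edge.

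  An interior vertex $v$ of path $k$ is neither $0$ nor $1$ and lies on no earlier path. So in the positions where the sequences differ, $v$ can occur only on its two edges in path $k$. Therefore, either the sequences agree on both of these edges, or they differ on both and $z$ takes the value $v$ on exactly one. It follows that they differ on the whole of path $k$ and that this path is directed in $z$, a contradiction.

  Hence the set of all finite permutations of elements of $B_0$ is a symmetric event that contains $B_0$ and is disjoint from $B_1$. So (01) fails, and by Proposition~\ref{prop:LLN} so does (LLN).

  \emph{Condition \textup{(S)} holds.}
  Let $Q\in\MMM$. Since the first weight is $1$, we may assume that $Q$ is a probability measure. Set $r(v):=Q(\{v\})/w(v)$, so that $\sum_vw(v)r(v)=1$. Let $B$ be as in (S), and choose vertices $a\in B$ and $b\notin B$ of positive mass. We have
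  \[
    Q_v\ge\frac{Q}{1+r(v)/w(v)}.
  \]
  If $\sum_v1/(1+r(v)/w(v))=\infty$, the series in (S) therefore diverges.

  Otherwise, $r(v)\ge w(v)$ for all but finitely many $v$, and $\sum w(v)/r(v)<\infty$ over those $v$. From now on let $k$ range over the paths joining $a$ and $b$, omitting finitely many. Let $M_k\ge1$ be the largest of the numbers $r(v)$ and $1/r(v)$ over the vertices of path $k$, including $a$ and $b$. The two convergent series over $v$, together with $\sum_kw_k<\infty$, give $\sum_kw_kM_k<\infty$. By H\"older's inequality,
  \[
    \infty
    =\sum_k\frac1k
    =\sum_kw_k^{2/3}
    \le
    \biggl(\sum_kw_kM_k\biggr)^{2/3}
    \biggl(\sum_kM_k^{-2}\biggr)^{1/3},
  \]
  and so $\sum_kM_k^{-2}=\infty$.

  Path $k$ has an edge $e=\{u,v\}$ with $u\in B$ and $v\notin B$. For this edge,
  \[
    Q(\lambda_e)=1+\frac{r(u)+r(v)}{w_k}\le\frac{3M_k}{w_k},
  \]
  and so both $Q_e(\{u\})$ and $Q_e(\{v\})$ are at least $1/(3M_k^2)$. Thus the series in (S) diverges in this case too.
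\end{proof}

\end{document}
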